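# Sharp thresholds for fixed effect selection from confidence densities in mixed models with Gaussian covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Fixed effects in a generalized linear mixed model can be selected from a single unpenalized fit, by penalizing the normal confidence density in place of the likelihood. We determine what this costs when the number $p$ of covariates is as large as a constant fraction of the number $N$ of observations. The covariates are Gaussian with unknown small correlations, and $p^{o(1)}$ of them are active. For any linearly equivariant fit satisfying a nondegeneracy condition, we find the signal strength needed for exact selection, including its constant. A LASSO step followed by thresholding attains it. No rule based on the same summary does better uniformly over the covariance matrices.

We then evaluate the constant for maximum likelihood in logistic mixed models with a fixed cluster size and a fixed number of random effects. If $p/N\to0$, the threshold is the same as with the raw data. If $p/N\to\kappa$ with $\kappa>0$ small, the loss is unavoidable and has exact order $\kappa^2$. For logistic regression without an intercept, we obtain the constant for every $\kappa$ below the existence boundary of the estimator.

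**Keywords**

Confidence distribution, generalized linear mixed model, least squares approximation, variable selection, proportional asymptotics

## 1 Introduction

Regularized selection in generalized linear mixed models (GLMMs) is expensive, because the likelihood contains an integral over the random effects. Available methods include penalized EM algorithms [1,2] and penalized quasi-likelihood [3]. Lu et al. [4] proposed to fit the full model once and then work only with the normal confidence density defined by the estimate and its estimated covariance. Their objective has the form of the least squares approximation of Wang and Leng [5]. They treat fixed dimension and caution that the approach may fail in high dimension.

The usual justification is that the confidence density approximates the likelihood. This argument has been extended to slowly growing dimension [6], and it explains why summary statistics can be efficient in meta-analysis [7]. It has a limited range. Katsevich [8] showed that $p^2\ll N$ is in general necessary for the approximation to be accurate in total variation. When $p/N$ has a positive limit, Sur and Candès [9] showed that the logistic maximum likelihood estimator (MLE) is biased and has inflated variance. Collinearity inflates the variance further [10]. One can expand around a sparse preliminary estimate instead [11], but this requires a penalized fit to the raw data.

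In this paper, we ask how well one can select from the unpenalized summary, whether or not it approximates the likelihood. For very sparse effects and Gaussian covariates with unknown small correlations, we obtain three results.

1. Under a nondegeneracy condition on the fit, a selector based on the quadratic objective of [4] finds all effects larger than $\{(2+\varepsilon)\log p/(NJ_n)\}^{1/2}$. The quantity $J_n$ is explicit, and its law does not depend on the covariate covariance.
2. No function of the summary attains a smaller constant uniformly over this class.
3. For the logistic mixed model, we compute $J_n$ and compare it with the raw-data constant. They agree asymptotically when $p=o(N)$, and differ by order $\kappa^2$ when $p/N$ tends to a small $\kappa>0$.

To our knowledge, neither the exact threshold of the least squares approximation in the proportional regime nor a matching bound for all rules using its summary was previously available.

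Several ingredients come from earlier work. Sharp selection thresholds and two-step selectors are known for linear regression with raw data [12,13], and our correction step is a simple form of debiasing [14]. That Gaussian covariates preserve the direction of a coefficient vector under misspecification is the theme of [15,16]. Our fixed point equations are a clustered version of those in [9], and we derive them by Gaussian comparison [17]. The lower bound uses diffuse priors on nuisance parameters, as in the Hunt–Stein argument [18].

Section 2 describes the models. Section 3 gives the selector and its optimality. Section 4 determines the threshold, and Section 5 is a discussion. Proofs are in the Appendices.

## 2 Generalized linear mixed models

### 2.1 Covariates and responses

There are $n$ clusters of fixed size $m$, and $N=nm$. The $N\times p$ matrix $X$ has independent $\mathcal N(0,\Sigma)$ rows. Let $Y$ collect the responses and any other covariates. We assume that the law of $Y$ given $X$ depends only on $\eta_0=X\beta$, continuously in total variation. The goal is to find $S=\{j:\beta_j\ne0\}$.

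Fix $\rho>0$. For $r>0$, let $\mathcal P_n(r)$ consist of the pairs $(\beta,\Sigma)$ with $\Sigma$ positive definite and
$$
\max_{j,k}|\Sigma_{jk}-1_{j=k}|\le\nu,\qquad \beta^T\Sigma\beta=\rho^2,\qquad |S|\le s,\qquad \min_{j\in S}\beta_j^2\ge \frac{r\log p}{N}.
$$
Throughout, $n\to\infty$ and
$$
p<N,\qquad p/\log N\to\infty,\qquad s\ge2,\qquad \nu=p^{-o(1)},\qquad s^2\nu\log p\to0. \tag{1}
$$
For example, $s$ may be fixed and $\nu=(\log p)^{-2}$. There is no bound on the condition number of $\Sigma$.

Our main example is the **logistic mixed model**
$$
\operatorname{logit}P(y_{ij}=1\mid X_i,Z_i,b_i)=x_{ij}^T\beta+z_{ij}^T(\gamma+b_i),\qquad b_i\sim\mathcal N_q(0,D), \tag{2}
$$
with independent clusters and conditionally independent responses. The $m\times q$ matrices $Z_i$ are bounded, have a fixed common law, and are independent of $X$. They may contain an intercept.

The parameter $\alpha=(\gamma,D)$ ranges over a fixed compact convex set $A$. Its true value $\alpha_0$ is fixed and may have singular $D$. We assume that $Z_i\gamma=0$ and $Z_i\Delta Z_i^T=0$ almost surely, for symmetric $\Delta$, imply $\gamma=0$ and $\Delta=0$. The case $m=1$, $q=0$ is logistic regression without an intercept.

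### 2.2 Summaries

A *fit* is a statistic $T=(\hat\beta,H,\hat\alpha)$ with $H$ positive definite. Its confidence density for $\beta$ is $\mathcal N(\hat\beta,H^{-1})$. We require linear equivariance: for every invertible $M$, replacing $X$ by $XM$ changes $T$ into
$$
(M^{-1}\hat\beta,\;M^THM,\;\hat\alpha). \tag{3}
$$
The fit may fail to exist on an invariant event.

In Section 3, $\hat\alpha$ may be any invariant statistic. Thus $T$ can contain everything used by the separate estimation method of [4]. The fitted model need not be correct, and the fit need not maximize the exact likelihood.

## 3 Proposed regularized selection

### 3.1 Construction of the selector

Write $|\cdot|$ for the Euclidean norm. First compute
$$
\tilde\beta=\arg\min_b\Big\{\tfrac12(b-\hat\beta)^TH(b-\hat\beta)+\sqrt N\,(\log p)\,|b|_1\Big\},\qquad \tilde\xi=H(\hat\beta-\tilde\beta). \tag{4}
$$
For a fixed $\varepsilon>0$, select
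$$
\hat S_\varepsilon=\Big\{j:\ (H_{jj}\tilde\beta_j+\tilde\xi_j)^2>(2+\varepsilon)(\log p)\,|\tilde\xi|^2/p\Big\}. \tag{5}
$$
This uses only $\hat\beta$, $H$ and $N$. Unlike [4], we take no adaptive weights from $\hat\beta$, whose coordinates can be arbitrarily noisy over $\mathcal P_n(r)$.

### 3.2 Statistical properties of the selector

Let $\mathcal X$ be the column space of $X$, and put
$$
\hat\eta=X\hat\beta,\qquad B=X(X^TX)^{-1}H(X^TX)^{-1}X^T.
$$
By (3), both depend only on $(\mathcal X,Y)$. Also $H=X^TBX$. Define
$$
c_n=\frac{\eta_0^TB\hat\eta}{\eta_0^TB\eta_0},\quad u=B(\hat\eta-c_n\eta_0),\quad \tau_n^2=\frac{|u|^2}{p},\quad w_n=\frac{\operatorname{tr}B}{p},\quad v_n=\frac{\eta_0^TB\eta_0}{N\rho^2},
$$
and
$$
J_n=c_n^2w_n^2/\tau_n^2. \tag{6}
$$
The law of $(\mathcal X,\eta_0,Y)$, and hence that of these quantities, is the same throughout $\mathcal P_n(r)$.

**Condition R.** There is a constant $K$ such that, with probability tending to one, the fit exists, $\|B\|_{\rm op}\le K$, and $|c_n|,\tau_n,w_n,v_n\in[1/K,K]$.

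**Theorem 1 (Attainability).** *Assume (1), (3) and Condition R. For all $r,\varepsilon>0$,*
$$
\sup_{\mathcal P_n(r)}P\big(\hat S_\varepsilon\ne S,\ rJ_n\ge2+2\varepsilon\big)\to0.
$$

**Theorem 2 (Optimality).** *Under the same assumptions, for all $r,\varepsilon>0$,*
$$
\sup_{\hat S}\ \inf_{\mathcal P_n(r)}P\big(\hat S(T)=S,\ rJ_n\le2-\varepsilon\big)\to0,
$$
*where the supremum is over all, possibly randomized, rules based on $T$.*

In particular, if $J_n\to J$ in probability, the minimax probability of exact selection from $T$ tends to one for $r>2/J$ and to zero for $r<2/J$. Neither theorem requires $\hat\beta$ to be consistent.

## 4 Determination of the threshold

In this section the model is (2). We take $(\hat\beta,\hat\alpha)$ to be the MLE over $\mathbb R^p\times A$, with ties in $\alpha$ broken by a fixed rule. The matrix $H$ is the $\beta$ block of the observed information.

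### 4.1 The constant for the summary

For one cluster, let $f_\alpha(\eta)$ be the negative marginal log-likelihood when $X_i\beta$ is replaced by $\eta\in\mathbb R^m$. We suppress $(y,Z)$ and write
$$
\psi_\alpha=-\nabla f_\alpha,\qquad W_\alpha=\nabla^2f_\alpha .
$$
In population formulas, $\eta_0\sim\mathcal N_m(0,\rho^2I)$, the pair $(y,Z)$ follows the true model, and $g\sim\mathcal N_m(0,I)$ is independent of them. For random $m$-vectors, let $\langle a,b\rangle=E(a^Tb)/m$, with norm $\|\cdot\|$. Put
$$
\psi_0=\psi_{\alpha_0}(\eta_0),\qquad \mathcal I=\|\psi_0\|^2 .
$$

Given $\alpha$, $a\in\mathbb R$ and $\sigma,\lambda>0$, let $\eta_*$ be the unique solution of
$$
\eta_*=a\eta_0+\sigma g+\lambda\psi_\alpha(\eta_*).
$$
Write $\psi_*=\psi_\alpha(\eta_*)$ and $W_*=W_\alpha(\eta_*)$. For $\kappa\in(0,1)$, consider the equations
$$
\langle\eta_0,\psi_*\rangle=0,\qquad \lambda^2\|\psi_*\|^2=\kappa\sigma^2,\qquad \lambda\langle g,\psi_*\rangle=-\kappa\sigma. \tag{7}
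$$
Lemma 3 below implies that they have at most one solution. At a solution, define
$$
U=W_*(\eta_*-c\eta_0)+\chi\psi_*, \tag{8}
$$
where the scalars $c,\chi$ are determined by $\langle U,\eta_0\rangle=\langle U,g\rangle=0$. When $c\neq0$, identity (C3) shows that $U\ne0$, and we set
$$
J(\kappa,\alpha)=\frac{\langle\psi_0,U\rangle^2}{\|U\|^2}. \tag{9}
$$
Thus $J/\mathcal I$ is the squared cosine of the angle between $U$ and the true score.

**Condition S.** There is a compact $A_*\subset A$ with $P(\hat\alpha\in A_*)\to1$ such that, for every $\alpha\in A_*$, equations (7) have a solution with $c\ne0$.

**Theorem 3.** *Assume (1) and model (2).*

1. *If $p/N\to0$, then Condition R holds and $J_n\to\mathcal I$ in probability.*
2. *If $p/N\to\kappa\in(0,1)$ and Condition S holds, then Condition R holds, $J_n-J(\kappa,\hat\alpha)\to0$ in probability, and $\max_{\alpha\in A_*}J(\kappa,\alpha)<\mathcal I$.*
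3. *There are $\kappa_0,C>0$, depending on the model, such that Condition S holds whenever $p/N\to\kappa\in(0,\kappa_0)$, with*
$$
\kappa^2/C\le\mathcal I-J(\kappa,\alpha)\le C\kappa^2\qquad(\alpha\in A_*).
$$
4. *If $m=1$ and $q=0$, Condition S holds for every $\kappa>0$ strictly below the boundary for existence of the MLE given in [19].*

### 4.2 The constant for the raw data

**Theorem 4.** *Assume (1), model (2) and Condition R. Among rules using all of $(X,Y)$, the minimax probability of exact selection over $\mathcal P_n(r)$ tends to one if $r>2/\mathcal I$ and to zero if $r<2/\mathcal I$.*

Hence the summary attains the raw-data threshold when $p=o(N)$, and has a strictly larger threshold in parts 2–4 of Theorem 3.

The off-diagonal entries of $H$ matter here. Even when $\Sigma=I$, the squared signal-to-noise ratio of a single small coordinate $\hat\beta_j$ is asymptotically $N\beta_j^2a^2\kappa/\sigma^2$. Appendix C shows that $a^2\kappa/\sigma^2\le(1-\kappa)\mathcal I$. Individual Wald statistics therefore lose at least a fraction $\kappa$ of the information. For small $\kappa$, selector (5) loses a fraction of order $\kappa^2$.

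## 5 Discussion

Under our assumptions, the confidence density remains useful for selection well beyond the range in which it is known to approximate the likelihood. A penalized version of its quadratic objective, followed by thresholding, is a minimax optimal use of the summary.

The results have several limits. The proofs rely on Gaussian covariates and concern fixed effects only. The summary does not include the cross-derivatives between $\beta$ and $\alpha$. The least favorable covariance matrices in Theorem 2 are nearly singular, so a better constant may be possible when $\Sigma$ is known or well conditioned. For mixed models with large $\kappa$, we have not verified Condition S. Theorems 1 and 2 also apply to other equivariant fits, such as those from estimating equations, but Condition R must then be checked separately.

## Appendix A: Proof of Theorem 1

Constants $C$ may change between lines. We work on the event of Condition R and discard events whose probability tends to zero uniformly over $\mathcal P_n(r)$.

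**The design given its column space.** A linear change of covariates turns $X$ into $[\eta_0/\rho,\,G]$, where $G$ is an $N\times(p-1)$ standard Gaussian matrix independent of $(\eta_0,Y)$. Put $\mathcal E=\mathcal X\cap\eta_0^\perp$, and note that $u\in\mathcal E$. By rotational invariance, conditionally on $(\mathcal X,\eta_0,Y)$,
$$
G=(\eta_0/|\eta_0|)\,g_0^T+QR.
$$
Here $Q$ is an orthonormal basis of $\mathcal E$ and $g_0$ is standard normal. The law of the square matrix $R$ is invariant under left and right rotations, and $R^TR$ is standard Wishart with $N-1$ degrees of freedom. Consequently,
$$
G^Tu\ \text{ is conditionally spherical},\qquad |G^Tu|^2\sim|u|^2\chi^2_{N-1}. \tag{A1}
$$
For a fixed unit vector $a$, the vector $QRa$ is $\chi_{N-1}$ times a uniform unit vector in $\mathcal E$. Concentration on the sphere gives, with conditional probability $1-O(p^{-3})$,
$$
|a^TG^TBGa/N-w_n|+|\eta_0^TBGa|/N\le C\sqrt{\log p/p}. \tag{A2}
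$$

The $j$th column of $X$ is $x_j=\pi_j\eta_0+Ga_j$, where
$$
\pi_j=(\Sigma\beta)_j/\rho^2,\qquad a_j^Ta_k=\Sigma_{jk}-\rho^2\pi_j\pi_k .
$$
We have $|\beta|^2=\rho^2+o(1)$ and $\rho^2\pi_j=\beta_j+O(\nu\sqrt s)$. Polarization, (A2) and a union bound yield
$$
H/N=w_nI+(v_n-w_n)\beta\beta^T/\rho^2+E_n,\qquad \max_{j,k}|(E_n)_{jk}|\le C\nu\sqrt s. \tag{A3}
$$
The sum of the first two terms has eigenvalues bounded away from zero.

Let $\xi=H(\hat\beta-c_n\beta)=X^Tu$, so that $\xi_j=a_j^TG^Tu$. By (A1), the spherical tail bound and $\log s=o(\log p)$,
$$
|\xi|_\infty\le(1+o(1))\tau_n\sqrt{2N\log p},\qquad \max_{j\in S}|\xi_j|=o(\sqrt{N\log p}). \tag{A4}
$$
The matrix $\sum_ja_ja_j^T$ has trace $p(1+o(1))$ and operator norm at most $1+p\nu=o(p)$. Chebyshev's inequality therefore gives $|\xi|^2=(1+o(1))Np\tau_n^2$.

**The LASSO step.** Put $\delta=\tilde\beta-c_n\beta$. The penalty level in (4) exceeds $2|\xi|_\infty$. Comparing the objective at $\tilde\beta$ and $c_n\beta$ gives
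$$
\delta^TH\delta\le\sqrt N\log p\,(3|\delta_S|_1-|\delta_{S^c}|_1).
$$
Hence $|\delta|_1\le4\sqrt s|\delta|$, and (A3) implies $\delta^TH\delta\ge N|\delta|^2/C$. Thus
$$
|\delta|\le C\sqrt{s/N}\,\log p,\qquad |\delta|_1\le Cs\log p/\sqrt N. \tag{A5}
$$

**Thresholding.** By (A3), (A5) and (1), $|H\delta|=o(\sqrt{Np})$. Since $\tilde\xi=\xi-H\delta$, we have $|\tilde\xi|^2/p=(1+o(1))N\tau_n^2$. Uniformly in $j$,
$$
H_{jj}\tilde\beta_j+\tilde\xi_j=c_nH_{jj}\beta_j+\xi_j-\sum_{k\ne j}H_{jk}\delta_k
=c_nH_{jj}\beta_j+\xi_j+o(N|\beta_j|)+o(\sqrt N).
$$
By (A4), no null coordinate is selected.

If $0<|\beta_j|\le1/\log p$, then $H_{jj}=(1+o(1))Nw_n$. The statistic then has absolute value at least $(1-o(1))\tau_n\sqrt{rJ_nN\log p}$, which exceeds the threshold when $rJ_n\ge2+2\varepsilon$. If $|\beta_j|>1/\log p$, its absolute value is at least $N/(C\log p)$, which also exceeds the threshold. ∎

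## Appendix B: Proof of Theorem 2

We use a standard bound. Suppose $j$ is uniform on $p-1$ values and an observation has density $f_j$. For any density $f_0$ and any $L>0$, summing over the decision regions gives
$$
P(\hat j=j)\le P(f_j/f_0>L)+L/(p-1). \tag{B1}
$$
We construct a prior and reduce $T$ to an observation for which this ratio can be computed.

**Step 1: the prior.** Let $k=\lceil\nu^{-2}\log^2p\rceil=p^{o(1)}$. Choose a $k\times p$ matrix $\Gamma=[I_k,\Gamma_2]$ with unit columns $d_j$ such that $d_j\perp e_1$ for $j\ge2$ and all inner products between distinct columns are $o(\nu)$. Independent uniform columns in $e_1^\perp$ show that such a $\Gamma_2$ exists.

Let $b=\sqrt{r\log p/N}$ and fix a small $\epsilon>0$. For $\delta>0$, draw independently:

- $j$ uniform on $\{2,\dots,p\}$;
- $h$ with $\rho h$ uniform on $[(1+\epsilon)b,(1+2\epsilon)b]$;
- $M=I_k+k^{-2}G_0$, with $G_0$ a standard Gaussian $k\times k$ matrix;
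- a $k\times(p-k)$ matrix $F$ with independent $\mathcal N(0,1/\delta)$ entries.

With independent standard Gaussian matrices $G_1,G_2$ of sizes $N\times k$ and $N\times(p-k)$, set
$$
X_1=G_1M,\qquad X=[X_1,\ X_1\Gamma_2+\delta(G_2+X_1F)].
$$
Given $(M,F)$, the rows are Gaussian with a positive definite covariance $\Sigma$. Let $\beta$ be the positive multiple of $e_1+he_j$ with $\beta^T\Sigma\beta=\rho^2$.

For fixed $n$, let $\delta\to0$. Then $\Sigma\to\Gamma^TM^TM\Gamma$ and
$$
X\beta\to\rho G_1v,\qquad v=M\theta/|M\theta|,\qquad\theta=e_1+hd_j,
$$
in probability. Also $\|M-I\|_F\le2/k$ with probability tending to one as $n\to\infty$. For sufficiently small $\delta=\delta_n$, the prior therefore gives $\mathcal P_n(r)$ probability tending to one.

By continuity of the response law, we may generate $Y$ from $\eta_0=\rho G_1v$ at a total variation cost $o(1)$. The space $\mathcal X$ does not depend on $\delta$, and $J_n$ is continuous in $\eta_0$, so $J_n$ changes by $o_P(1)$. After halving $\varepsilon$, it suffices to treat this limiting model.

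**Step 2: removing $p-k$ coordinates.** By (3), $T$ is a known function of the fit for the design $[X_1,G_2+X_1F]$. That fit is determined by
$$
H_{11},\quad (H\hat\beta)_1,\quad \hat\beta_2,\quad H_{22}-H_{21}H_{11}^{-1}H_{12},\quad \hat\alpha,\quad H_{11}^{-1}H_{12}.
$$
Only the last item involves $F$, which enters as an additive shift. As $\delta\to0$, the last item can therefore be replaced by independent noise at vanishing total variation cost. We take $\delta_n$ small enough for this too.

The third, fourth and fifth items do not depend on the choice of basis of $\operatorname{col}(X_1)$. They are measurable with respect to
$$
\mathcal A=\sigma\{\operatorname{col}(G_1),\eta_0,G_2,Y\}.
$$
So are $J_n$ and the event in Condition R. We reveal $\mathcal A$ to the selector. The only other observations are $X_1^TBX_1$ and $X_1^TB\hat\eta$.

**Step 3: coordinates in $\operatorname{col}(G_1)$.** Choose an orthogonal matrix $R_v$, depending only on $v$, with $R_vv=e_1$. Write $G_1=\bar GR_v$. Then $\eta_0=\rho\bar Ge_1$, and $(\bar G,G_2,Y)$ is independent of $(\theta,M)$.

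Choose an $\mathcal A$-measurable basis $V$ of $\operatorname{col}(\bar G)$ with $V^TBV=NI$ and with first column a positive multiple of $\eta_0$. Write
$$
\bar G=VA_0,\qquad A_0=\begin{pmatrix}\sqrt{v_n}&a^T\\0&A_{22}\end{pmatrix},\qquad \Lambda=\operatorname{diag}(\sqrt{v_n},\sqrt{w_n},\dots,\sqrt{w_n}).
$$
By (A2), the entries of $A_0^TA_0-\Lambda^2$ are $O(\sqrt{\log p/p})$. Taking the polar decomposition of $A_{22}$ gives
$$
A_0=O\Lambda E,\qquad Oe_1=Ee_1=e_1,\qquad \|E-I\|_F\le Ck\sqrt{\log p/p},
$$
with $O$ orthogonal. Given $\mathcal A$, the law of $A_{22}$ is invariant under right rotations. Hence $O$ is Haar distributed among the orthogonal matrices fixing $e_1$.

Put $\zeta=V^TB\hat\eta/N=(\zeta_1,\zeta_\perp)$, which is $\mathcal A$-measurable. We have $\bar G^Tu=N(0,A_{22}^T\zeta_\perp)$. By (A1), its squared length is $(1+o_P(1))kN\tau_n^2$. Therefore
$$
\zeta_1=c_n\rho\sqrt{v_n},\qquad |\zeta_\perp|^2=(1+o_P(1))\frac{k\tau_n^2}{Nw_n}. \tag{B2}
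$$

**Step 4: two replacements.** We have $X_1=VO\Lambda R_v(E_vM)$, where $E_v=R_v^TER_v$ fixes $v$. Condition on $(\bar G,G_2,Y,\theta,M\theta)$. The matrices $E_vM$ and $M$ agree on $\theta$, and their restrictions to $\theta^\perp$ are Gaussian. The Gaussian relative entropy formula and Pinsker's inequality bound their total variation distance by
$$
C\|E-I\|_F(k^2+\sqrt k)=o(1).
$$
We may thus replace $E$ by $I$. Then $X_1=VOR_vM'$, where
$$
M'=\Phi_\theta(M)=\{\sqrt{w_n}\,I+(\sqrt{v_n}-\sqrt{w_n})vv^T\}M.
$$
Note that $v=M'\theta/|M'\theta|$. The inverse of $\Phi_\theta$ has the same form, with $v_n,w_n$ replaced by their reciprocals.

The map $\Phi_{e_1}^{-1}\circ\Phi_\theta$ is smooth in $(\theta,M)$, with bounded second derivatives near $(e_1,I)$, and is the identity at $\theta=e_1$. On the ball $\|M-I\|_F\le2/k$, it therefore differs from the identity by $O(h)$ in $C^1$ norm. It is injective there, its Jacobian is $e^{O(k^2h)}$, and it changes the density of $M$ by a factor $e^{O(k^4h)}$. Both factors tend to one.

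At a further total variation cost $o(1)$, we may therefore take $M'$ independent of $\theta$ given $\mathcal A$. Moreover, $\|M'-\Lambda\|_{\rm op}=o_P(1)$.

Reveal $M'$ as well. Now
$$
X_1^TBX_1=NM'^TM',\qquad X_1^TB\hat\eta=NM'^TR_v^TO^T\zeta .
$$
The only remaining observation is the unit vector $z=\operatorname{sign}(c_n)R_v^TO^T\zeta/|\zeta|$. It is uniform among the vectors at angle $\varphi=\arctan(|\zeta_\perp|/|\zeta_1|)$ from $v$.

**Step 5: the likelihood ratio.** Condition on $(\mathcal A,M')$. As $h$ varies, $v$ moves on a great circle through $v_0=M'e_1/|M'e_1|$. Its angle $\Delta$ from $v_0$ satisfies $d\Delta/dh=(1+o(1))\sqrt{w_n/v_n}$. So $\Delta$ has density at most $C/b$. By (B2), $\varphi\asymp\sqrt{k/N}$, $\Delta=o(\varphi)$ and
$$
k\Delta^2/\sin^2\varphi=(1+o(1))NJ_n\rho^2h^2. \tag{B3}
$$

Let $C_k(1-x^2)^{(k-3)/2}$ be the density of one coordinate of a uniform unit vector in $\mathbb R^k$. Averaging over $h$ gives $z$ the following density with respect to the uniform law:
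$$
f_j(z)=\frac1{C_k\sin^{k-3}\varphi}\sum_{\Delta:\ z^Tv(\Delta)=\cos\varphi}\frac{\text{density of }\Delta}{|z^Tv'(\Delta)|}.
$$
There are at most two terms, and their denominators are equal. At the true $\Delta$, the denominator is $|\omega|\sin\varphi$, where $\omega$ is one coordinate of a uniform unit vector in $\mathbb R^{k-1}$. We have $|\omega|\ge1/k$ with probability tending to one, and $\omega=O_P(k^{-1/2})$.

Let $f_0$ be the rotationally symmetric density under which the angle $\varphi_0$ between $z$ and $v_0$ is uniform on $[\varphi/2,2\varphi]$. The observed angle lies in this interval, and
$$
\sin^2\varphi_0\le\sin^2\varphi+\Delta^2+2\Delta|\omega|\sin\varphi .
$$
It follows that
$$
\frac{f_j(z)}{f_0(z)}\le\frac{C\varphi}{b|\omega|}\Big(\frac{\sin\varphi_0}{\sin\varphi}\Big)^{k-2}.
$$
Using (B3) and $\log k=o(\log p)$,
$$
\log\frac{f_j(z)}{f_0(z)}\le\tfrac12(1+2\epsilon)^2rJ_n\log p+o_P(\log p).
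$$
On $\{rJ_n\le2-\varepsilon\}$, this is below $(1-\varepsilon/4)\log p$ if $\epsilon$ is small enough. Apply (B1) with $L=p^{1-\varepsilon/4}$. The prior average of $P(\hat S=S,\ rJ_n\le2-\varepsilon)$ tends to zero, uniformly over rules. ∎

## Appendix C: Proof of Theorem 3

By equivariance, take $\Sigma=I$, $\beta=\rho e_1$ and $X=[\eta_0/\rho,G]$. Let $P$ be the projector onto $\mathcal X$, and let $F_\alpha(\eta)=\sum_if_\alpha(\eta_i)$. For $\eta\in\mathbb R^N$, the symbols $\psi_\alpha(\eta)$ and $W_\alpha(\eta)$ denote the stacked vector and the block diagonal matrix. Then $B=PW_{\hat\alpha}(\hat\eta)P$.

### C.1 Preliminary facts

**Lemma 1.**

*(a) All derivatives of $f_\alpha(\eta)$ of positive order in $(\eta,\alpha)$ are bounded, and $0\prec W_\alpha\preceq I/4$.*

*(b) Along $\eta=t(2y-1)$, both $\psi_\alpha$ and $W_\alpha$ are $O(e^{-t})$ as $t\to\infty$. The vector $\psi_\alpha$ never vanishes.*

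*(c) With any fixed number of Gaussian covariates, model (2) is identifiable and has nonsingular information at the truth.*

*Proof.* Let $\ell(t)=1/(1+e^{-t})$. The cluster probability is $E\,k_y(\eta+Z\gamma+e)$, where $e\sim\mathcal N(0,V)$, $V=ZDZ^T$ and $k_y(x)=\prod_j\ell((2y_j-1)x_j)$. Every derivative of $k_y$ is bounded by a multiple of $k_y$. By the heat equation, derivatives in $V$ are second derivatives in $\eta$. This gives the derivative bounds, including at singular $V$.

Let $\Omega=-\nabla^2\log k_y$. Then $W_\alpha=E(\Omega\mid y)-\operatorname{Cov}(\nabla\log k_y\mid y)$. The Brascamp–Lieb variance inequality gives
$$
E\{(\Omega^{-1}+V)^{-1}\mid y\}\preceq W_\alpha\preceq E(\Omega\mid y).
$$
Together with $\psi_\alpha=E(\nabla\log k_y\mid y)$, this proves (a) and (b).

For (c), note that $P(y_j=1\mid X,Z)=L_v(x_j^T\beta+z_j^T\gamma)$. Here $L_v$ is the distribution function of a logistic variable plus an independent $\mathcal N(0,v)$ variable, and $v=V_{jj}$. Since $\beta\ne0$, the level sets determine the direction of $\beta$. The tail $L_v(t)\sim e^{t+v/2}$ as $t\to-\infty$ determines its length. The mean and variance then determine $z_j^T\gamma$ and $V_{jj}$. Finally, $P(y_j=y_k=1\mid X,Z)$ has a positive derivative in $V_{jk}$, which identifies $V_{jk}$.

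If the score vanishes in a direction $(\beta',\gamma',\Delta)$, then
$$
(x_j^T\beta'+z_j^T\gamma')L_v'+\tfrac12(z_j^T\Delta z_j)L_v''=0.
$$
The ratio $L_v''/L_v'$ is bounded and nonconstant. Hence $\beta'=0$ and $z_j^T\gamma'=z_j^T\Delta z_j=0$. The pair probabilities then give $Z\Delta Z^T=0$. ∎

**Lemma 2.** *For every $\delta>0$, if $\limsup p/N$ is sufficiently small, then with probability tending to one the MLE exists and $|\hat\beta-\beta|+|\hat\alpha-\alpha_0|\le\delta$.*

*Proof.* By rotation, the population loss is the same function as for $p=2$. It has a unique minimum, and it tends to infinity with $|\beta'|$ uniformly in $\alpha$.

On the event $\|X\|_{\rm op}\le3\sqrt N$, the loss $F_\alpha(X\beta')/n$ is $C$-Lipschitz in $(\beta',\alpha)$. An $\epsilon$-net of $\{|\beta'|\le R\}\times A$ has $(CR/\epsilon)^{p+O(1)}$ points. At each point, a deviation $\epsilon$ from the mean has probability at most $2e^{-n\epsilon^2/C_R}$. The uniform error is thus at most $C\epsilon$ when $p/N$ is small. For large $R$, convexity in $\beta'$ excludes $|\beta'|>R$. ∎

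We shall also use that $\mathcal X$ is a uniformly distributed subspace. The diagonal $m\times m$ blocks of $(N/p)P$ therefore tend to $I_m$ in mean square. Since $W_\alpha$ is bounded,
$$
w_n=\operatorname{tr}W_{\hat\alpha}(\hat\eta)/N+o_P(1). \tag{C1}
$$

### C.2 Part 1

By Lemma 2, $|\hat\eta-\eta_0|^2=o_P(N)$ and $\hat\alpha\to\alpha_0$. Gaussian singular value bounds and a union bound give
$$
\|X_{\mathcal K}\|_{\rm op}\le\sqrt p+C\{|\mathcal K|\log(en/|\mathcal K|)\}^{1/2}
$$
simultaneously for all sets $\mathcal K$ of clusters. Hence unit vectors in $\mathcal X$ put uniformly vanishing mass on any $o(n)$ clusters.

Put $W^0=W_{\alpha_0}(\eta_0)$. It follows that $\|P(W_\alpha(\eta)-W^0)P\|_{\rm op}\to0$ whenever $|\eta-\eta_0|^2=o(N)$ and $\alpha\to\alpha_0$. Since $W^0$ is independent of $G$ and $p=o(N)$,
$$
PW^0P=\bar vP_{\eta_0}+\mathcal IP_{\mathcal E}+o_P(1)
$$
in operator norm, with $\bar v>0$. Here we used the information identity $E\operatorname{tr}W_{\alpha_0}(\eta_0)/m=\mathcal I$. Therefore $c_n\to1$, $v_n\to\bar v$ and $w_n\to\mathcal I$.

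Given $(\eta_0,Y)$, the space $\mathcal E$ is uniform in $\eta_0^\perp$. Each derivative of $\psi_\alpha(c\eta_0)$ in $(c,\alpha)$ has length $O(\sqrt N)$. Its projection onto $\mathcal E$ has length $O(\sqrt p)$, except with probability $e^{-p}$. A net with $N^{O(1)}$ points makes this uniform over bounded $c$ and $\alpha\in A$. Thus
$$
P_{\mathcal E}\psi_{\hat\alpha}(c_n\eta_0)=P_{\mathcal E}\psi_{\alpha_0}(\eta_0)+o_P(\sqrt p).
$$

Let $d=\hat\eta-c_n\eta_0$. The score equation $P\psi_{\hat\alpha}(\hat\eta)=0$ gives
$$
P\psi_{\hat\alpha}(c_n\eta_0)=Bd+o_P(|d|)=u+o_P(|u|).
$$
Projecting onto $\mathcal E$ shows that $u=P_{\mathcal E}\psi_{\alpha_0}(\eta_0)+o_P(\sqrt p)$. Hence $\tau_n^2\to\mathcal I$ and $J_n\to\mathcal I$.

### C.3 Part 2

Fix $\alpha\in A_*$. Put $v_*=\sigma g+\lambda\psi_*$ and $\mathcal L=Ef_\alpha(\eta_*)$. Equations (7) imply
$$
\|v_*\|^2=\sigma^2(1-\kappa),\qquad\langle g,v_*\rangle=\sigma(1-\kappa),\qquad\langle\psi_*,v_*\rangle=0.
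$$

**Lemma 3.** *For every $\delta>0$ and all sufficiently small $\delta'>0$, the following holds with probability tending to one. Some $(a',v)\in\mathbb R\times\operatorname{col}(G)$ has $F_\alpha(a'\eta_0+v)/n\le\mathcal L+\delta'$. Every such pair with value at most $\mathcal L+2\delta'$ has $|a'-a|<\delta$, and the empirical law of $(\eta_{0i},y_i,Z_i,v_i)$ is within quadratic Wasserstein distance $\delta$ of the law of $(\eta_0,y,Z,v_*)$.*

*Proof.* The space $\operatorname{col}(G)$ is distributed as the kernel of an $(N-p+1)\times N$ Gaussian matrix. Let $\mathbf g\in\mathbb R^N$ and $\mathbf h\in\mathbb R^{N-p+1}$ be independent standard normal vectors, and put
$$
\mathcal C=\{v:\mathbf g^Tv\ge|\mathbf h||v|\}.
$$
The Gaussian min–max theorem [17] gives, for compact $\mathcal K$,
$$
P\{\mathcal K\cap\operatorname{col}(G)\ne\emptyset\}\le2P(\mathcal K\cap\mathcal C\ne\emptyset).
$$
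If $\mathcal K$ is also convex, it gives the same inequality for the events that the intersections are empty. We apply these bounds conditionally on $(\eta_0,Y)$.

Construct sample vectors $\eta^*,v^*,\psi^*$ cluster by cluster from $(\eta_0,Y,\mathbf g)$, following Section 4.1. For small fixed $t>0$, the law of large numbers shows that $v^*+t\mathbf g$ belongs to $\mathcal C$ and, with $a'=a$, has value below $\mathcal L+\delta'$. Applying the convex inequality to a bounded sublevel set proves the first assertion.

Now take $v\in\mathcal C$ with $|a'|+|v|/\sqrt N\le R$, for large fixed $R$, and let $\eta=a'\eta_0+v$. We have $-\lambda\psi^*=\sigma\mathbf g-v^*$ and $\sigma|\mathbf h|=|v^*|+o_P(\sqrt N)$. Hence, uniformly,
$$
F_\alpha(\eta)-F_\alpha(\eta^*)\ge\mathcal D(\eta,\eta^*)+\lambda^{-1}(|v^*||v|-v^{*T}v)-o_P(N),
$$
where $\mathcal D$ is the Bregman divergence of $F_\alpha$.

If the value is at most $\mathcal L+2\delta'$, both nonnegative terms are $O(\delta'N)$. As $\delta'\to0$, strict convexity and the first term force $\eta-\eta^*$ to be small in empirical measure. The second term forces $|v-t'v^*|^2/N$ to be small, where $t'=|v|/|v^*|$. The random vectors $\eta_0$ and $v_*$ are linearly independent, so $a'$ is close to $a$ and $t'$ is close to one.

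The first comparison inequality now excludes all pairs in the ball that violate the conclusion. The sublevel set in $\mathbb R\times\operatorname{col}(G)$ is convex, meets the ball and avoids its boundary. It therefore lies inside the ball. ∎

For the moment, compute the fit with $\alpha$ held fixed. By Lemma 3 and (C1), the fit exists, $c_n\to c$, $w_n\to w:=E\operatorname{tr}W_*/m$, and $v_n$ has a positive limit. It remains to find the limit of $\tau_n$.

**The limit of $\tau_n$.** Write $\hat\beta=(t_1,t_\perp)$ and $v=Gt_\perp$. Let $u^\circ=W_\alpha(\hat\eta)(\hat\eta-c_n\eta_0)$, so that $u=Pu^\circ$. Let $u^\circ_\perp$ be the component of $u^\circ$ orthogonal to $\psi_\alpha(\hat\eta)$, and let $\Pi$ project orthogonally to $t_\perp$. We claim that
$$
|\Pi G^Tu^\circ_\perp|^2=(1+o_P(1))\,p\,|u^\circ_\perp|^2. \tag{C2}
$$

We use a Kac–Rice type change of variables. Perturb the score equation to $X^T\psi_\alpha(Xt)=e$, where $e$ is independent $\mathcal N(0,\epsilon^2I)$ noise with density $\phi_\epsilon$. The score map is injective. Given $(\eta_0,Y)$, the joint subprobability density of $G$ and the solution $t$ is therefore
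$$
\phi(G)\,\phi_\epsilon\{X^T\psi_\alpha(Xt)\}\,\det\{X^TW_\alpha(Xt)X\}.
$$
Fix $t$ and $Gt_\perp$. This fixes $\psi_\alpha$, $W_\alpha$ and $o=u^\circ_\perp/|u^\circ_\perp|$; if $u^\circ_\perp=0$ there is nothing to prove. Write $G=G'+o\vartheta^T$ with $\vartheta=\Pi G^To$, and fix $G'$.

The factor $\phi_\epsilon$ does not involve $\vartheta$. By the Cauchy–Binet formula, the determinant is a sum of squares of affine functions of $\vartheta$. An affine function $l$ of a Gaussian vector satisfies $El^4\le3(El^2)^2$. Thus the conditional density of $\vartheta$, relative to the standard normal law in dimension $p-2$, has $L^2$ norm at most $\sqrt3$.

The Cauchy–Schwarz inequality and chi-squared concentration give (C2), uniformly in $\epsilon$. Whenever the unperturbed solution exists, the perturbed one converges to it as $\epsilon\to0$. This proves the claim.

Given $(\operatorname{col}(G),\eta_0,Y)$, the inverse Wishart law gives $|v|^2/|t_\perp|^2\sim\chi^2_{N-p+2}$. Hence $|t_\perp|\to\sigma$. Since $G^T\psi_\alpha(\hat\eta)=0$,
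$$
|G^Tu|^2=|\Pi G^Tu^\circ_\perp|^2+(v^Tu^\circ)^2/|t_\perp|^2.
$$
Let $U_\perp$ be the component of $U$ orthogonal to $\psi_*$. By (A1), (C2), Lemma 3 and $\langle\psi_*,v_*\rangle=0$,
$$
\tau_n^2\to\|U_\perp\|^2+\frac{\langle v_*,U\rangle^2}{\kappa\sigma^2}=\|U\|^2.
$$
The last equality uses $\langle v_*,U\rangle=\lambda\langle\psi_*,U\rangle$ and $\kappa\sigma^2=\lambda^2\|\psi_*\|^2$.

**Identification with (9).** Regard $U$ as a function of $(\eta_0,t,y,Z)$, where now $t=a\eta_0+\sigma g$. Gaussian integration by parts in $g$ gives $E\operatorname{div}_tU=0$. Integration by parts in $\eta_0$ also differentiates the conditional law of $y$, and gives
$$
0=\langle\eta_0,U\rangle/\rho^2=-cw+\langle\psi_0,U\rangle. \tag{C3}
$$
Thus $U\ne0$ and $J_n\to J(\kappa,\alpha)$.

The Cauchy–Schwarz inequality gives $J\le\mathcal I$, with equality only if $U$ is a nonzero multiple of $\psi_0$. In that case $U$ would not depend on $g$. But as $g$ varies, $\eta_*$ ranges over $\mathbb R^m$, and $U\to0$ along the ray in Lemma 1(b). Since $\psi_0\neq0$, equality is impossible.

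**Estimated $\alpha$.** We have $|F_{\alpha'}-F_\alpha|\le Cn|\alpha'-\alpha|$. Lemma 3 at $\alpha$ therefore applies simultaneously to the minimizers at all nearby $\alpha'$. Strict convexity, applied at the midpoint, makes these minimizers close in empirical measure to the minimizer at $\alpha$. The Wasserstein bound controls their second-moment tails, so they are also close in normalized Euclidean norm.

Since $p\asymp N$, the quantities $c_n,v_n,w_n,\tau_n$ vary by an arbitrarily small amount over a sufficiently small neighborhood of $\alpha$, with probability tending to one. A finite cover of $A_*$ gives uniform convergence and continuity of the limits. Part 2 follows.

For the remark in Section 4.2, the same integration by parts gives $\langle\psi_0,\psi_*\rangle=a\kappa/\lambda$. Since $\psi_0\perp g$, we have
$$
\langle\psi_0,\psi_*\rangle^2\le\mathcal I\,(\|\psi_*\|^2-\langle g,\psi_*\rangle^2).
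$$
By (7), this is $a^2\kappa/\sigma^2\le(1-\kappa)\mathcal I$.

### C.4 Part 3

Put $\kappa=\epsilon^2$, $\sigma=\epsilon\sqrt{\bar\sigma}$ and $\lambda=\epsilon^2\bar\lambda$. After integration by parts, (7) becomes
$$
\langle\eta_0,\psi_*\rangle=0,\qquad \bar\lambda^2\|\psi_*\|^2=\bar\sigma,\qquad \bar\lambda\,E\operatorname{tr}\{W_*(I+\lambda W_*)^{-1}\}=m.
$$
These equations are smooth, up to the boundary in $\alpha$, and even in $\epsilon$. At $(\epsilon,\alpha)=(0,\alpha_0)$ they have the solution $a=1$, $\bar\lambda=\bar\sigma=1/\mathcal I$. The Jacobian there is triangular after reordering, and is nonsingular. The implicit function theorem gives a smooth solution nearby, even in $\epsilon$.

Let $\mathcal L(\epsilon,\alpha)=Ef_\alpha(\eta_*)$. Evenness gives
$$
\nabla_\alpha\{\mathcal L(\epsilon,\alpha)-\mathcal L(0,\alpha)\}=O(\kappa).
$$
Lemma 1(c) gives $\mathcal L(0,\alpha)-\mathcal L(0,\alpha_0)\ge|\alpha-\alpha_0|^2/C$.

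For small $\kappa$, Lemma 2 places $\hat\alpha$ in this neighborhood. There the profile loss, divided by $n$, converges uniformly to $\mathcal L(\epsilon,\cdot)$, by Lemma 3 and the Lipschitz property. Comparison with $\alpha_0$ gives $|\hat\alpha-\alpha_0|\le C\kappa$ with probability tending to one. Take $A_*$ to be the intersection of this ball with $A$.

On $A_*$, we have $a-1=O(\kappa)$, $\sigma^2\asymp\lambda\asymp\kappa$, and $\eta_*-\eta_0=\sigma g+O(\kappa)$ in every fixed moment norm. Since $g$ is centered and independent of $(\eta_0,y,Z)$, the definition of $c$ gives $c=1+O(\kappa)$. This verifies Condition S.

Taylor's formula now yields, in $L^2$,
$$
U=\psi_\alpha(\eta_0)+\tfrac12\sigma^2\nabla^3f_\alpha(\eta_0)[g,g]+(1-c)W_\alpha(\eta_0)\eta_0+(\chi-1)\psi_*+O(\kappa^{3/2}).
$$
Take the inner product with $g$. The first three terms contribute zero, and $|\langle g,\psi_*\rangle|\asymp\sqrt\kappa$. Hence $\chi-1=O(\kappa)$ and $\|U-\psi_0\|=O(\kappa)$.

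The projection of $U$ onto the second Hermite chaos in $g$ has norm at least $\kappa/C$. Indeed, $\nabla^3f_{\alpha_0}$ is not identically zero, because $f_{\alpha_0}$ is strictly convex with bounded gradient. That chaos is orthogonal to $\psi_0$. So the distance from $U$ to the line through $\psi_0$ has exact order $\kappa$, and (9) gives $\mathcal I-J\asymp\kappa^2$.

### C.5 Part 4

For logistic regression, (7) is the Sur–Candès system. Bellec and Koriyama [20] proved that it has a solution for every $\kappa$ strictly below the existence boundary. We show that $c>0$, that is, $E\{\eta_0\eta_*\ell'(\eta_*)\}>0$.

By symmetry, we may condition on $y=1$. Then $\psi_*=\ell(-\eta_*)$, and $t=a\eta_0+\sigma g$ equals the increasing function
$$
t(\eta_*)=\eta_*-\lambda\ell(-\eta_*).
$$
Let $M(x)=E(\eta_0\mid\eta_*=x,y=1)$. The first equation in (7) says that $E\{M(\eta_*)\ell(-\eta_*)\mid y=1\}=0$.

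If $a\le0$, monotone likelihood ratio makes $M$ nonincreasing. It is then nonnegatively correlated with $\ell(-\eta_*)$, and both have positive means, a contradiction. So $a>0$, and $M$ is strictly increasing with a unique zero $x_0$.

Suppose $x_0\ge0$. Then $x\ell(x)-x_0\ell(x_0)$ has the same sign as $M(x)$. Multiply by $M(x)\ell(-x)$ and take expectations. Since $\ell'(x)=\ell(x)\ell(-x)$, the claim follows.

Suppose $x_0<0$. The conditional density of $\eta_*$ is proportional to
$$
\phi_t(t(x))\,P\{y=1\mid t=t(x)\}\,\{1+\lambda\ell'(x)\},
$$
where $\phi_t$ is the centered normal density of $t$. For $x>0$, we have $t(x)>t(-x)$ and $t(x)+t(-x)=-\lambda$. The density is therefore larger at $x$ than at $-x$. Also $M(x)>\max\{0,M(-x)\}$. Since $x\ell'(x)$ is odd, pairing $x$ with $-x$ proves the claim. ∎

## Appendix D: Proof of Theorem 4

**Lower bound.** Take $\Sigma=I$ and $\beta=(\rho^2-b^2)^{1/2}e_1+be_j$, where $b^2=r\log p/N$ and $j$ is uniform on $\{2,\dots,p\}$. Let $f_0$ correspond to deleting the term $be_j$.

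By Lemma 1(a) and Taylor's formula, under $f_j$ the log-likelihood ratio has mean $(1+o(1))N\mathcal Ib^2/2$ and variance $O(Nb^2)$. It is therefore $(r\mathcal I/2+o_P(1))\log p$. If $r\mathcal I<2$, bound (B1) applies.

**Upper bound.** Fit model (2) with the single regressor $X\tilde\beta$, maximizing over its coefficient $|a|\le2K$ and over $\alpha\in A$. Call the result $(\check a,\check\alpha)$, and put $\Delta_n=s\log p/\sqrt N$.

By (A5), this loss divided by $n$ differs from $F_\alpha(ac_n\eta_0)/n$ by $O(\Delta_n)$, and so do its first derivatives. In the coordinates $(ac_n,\alpha)$, the latter is a fixed-dimensional likelihood criterion, identifiable and locally strongly convex by Lemma 1. Its gradient at $(1,\alpha_0)$ is $O_P(N^{-1/2})$. The first-order optimality inequality gives
$$
|\check ac_n-1|+|\check\alpha-\alpha_0|=O_P(\Delta_n).
$$
Hence $\check\beta=\check a\tilde\beta$ satisfies $|\check\beta-\beta|_1=O_P(\sqrt s\Delta_n)$.

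Set
$$
\check\psi=\psi_{\check\alpha}(X\check\beta),\qquad \check{\mathcal I}=|\check\psi|^2/N,\qquad t_j=N\check{\mathcal I}\check\beta_j+x_j^T\check\psi .
$$
Then $\check{\mathcal I}=\mathcal I+O_P(\sqrt s\Delta_n)$. Use the decomposition $x_j=\pi_j\eta_0+Ga_j$ of Appendix A. The matrix $G$ is independent of all derivatives of $F$ evaluated at the truth. Gaussian concentration gives, uniformly in $j,k$,
$$
\frac{x_j^TW^0x_k}{N}=\mathcal I1_{j=k}+O_P(|\beta_j\beta_k|+\nu\sqrt s),\qquad \frac{x_j^T\partial_\alpha\psi_{\alpha_0}(\eta_0)}{N}=O_P(|\beta_j|+\nu\sqrt s).
$$

Expand $x_j^T\check\psi$ at the truth. The second-order remainder is $O_P(Ns\Delta_n^2\sqrt{\log N})=o_P(\sqrt N)$. By (1), uniformly in $j$,
$$
t_j=(1+o_P(1))N\mathcal I\beta_j+a_j^TG^T\psi_{\alpha_0}(\eta_0)+O_P(\sqrt N).
$$
Given $(\eta_0,Y)$, the middle term is centered normal with variance at most $(1+o_P(1))N\mathcal I$. Select $j$ when $t_j^2>(2+\varepsilon)N\check{\mathcal I}\log p$, where $2+\varepsilon<r\mathcal I$. A union bound over the null coordinates, and over the $p^{o(1)}$ active ones, gives exact selection with probability tending to one. ∎
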